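# Asymptotic efficiency of likelihood-informed reduced-order models for elliptic source problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Likelihood-informed reduced-order models replace the differential equation in a linear Gaussian inverse problem by a small Petrov–Galerkin system. They are in general less accurate than the optimal low-rank approximation of the same rank $r$. We study the ratio of the two errors as $r\to\infty$. We assume that the stiffness operator $K$ is symmetric, elliptic and of second order, that the prior covariance is a power $K^{-\nu}$, and that the state is observed with a continuous positive sensor density $\rho$, either everywhere or through $m$ well-distributed sensors with $r/m\to0$. For the root prior-preconditioned Hessian, the ratio tends to one in every $p$-Schatten norm with $p<\infty$ in which the errors are finite. It also tends to one for the average Kullback–Leibler divergence of the posterior, uniformly in the noise level. The spectral norm behaves differently. For scalar problems with smooth coefficients and density, and with $r^2/m\to0$, the ratio tends to one if and only if $\rho$ is constant. For a cantilever bar whose coefficients reflect smoothly at the ends, we find the limit in this regime: it is the norm of the Riesz projection in a weighted $L^2$ space on the circle. We also prove a sharp upper bound for the limiting ratio that depends only on $\nu$ and $\max\rho/\min\rho$.

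## 1 Introduction

In a linear Gaussian inverse problem, the data change the prior mainly along the leading singular vectors of the root prior-preconditioned Hessian. Truncating this singular value decomposition (SVD) gives the optimal low-rank (OLR) approximation of the posterior (Spantini et al., 2015). Scheffels et al. (2026) use the same singular vectors to project the differential equation itself. This gives a reduced-order model (ROM), a linear system of order $r$.

Lie, Scheffels and Ullmann (2026) analyse this ROM. They show that its error in the root prior-preconditioned Hessian is the OLR error plus a second term, and they conclude that the ROM is not optimal. The second term contains the inverse of the reduced stiffness matrix. It can be evaluated for a given problem, but its size relative to the OLR error is not estimated. This suggests a question: *by what factor is the ROM worse than the optimum, and which features of the problem determine that factor?*

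We answer the question asymptotically for elliptic source problems whose prior covariance is a negative power of the stiffness operator, when $r$ is large but small compared with the number of sensors.

The first contribution, Theorem 3.3, is that the ROM is asymptotically optimal in Schatten norms with $p<\infty$ and in the average Kullback–Leibler divergence. The coefficients may be discontinuous, and systems such as linear elasticity are allowed.

The second contribution concerns the spectral norm. Theorem 3.4 bounds the limiting factor in terms of the contrast of the sensor density. It also shows that, for smooth scalar problems with sufficiently many sensors, every nonconstant density causes a loss that persists as $r\to\infty$. Theorem 3.5 computes the factor for a smooth cantilever bar. The answer is a classical quantity from prediction theory: the reciprocal sine of the angle between the past and the future of a stationary sequence whose spectral density is a power of the sensor density.

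The key insight is that the additional error of the ROM lives on singular vectors whose singular values are close to the truncation threshold. These form a vanishing fraction of all modes, so norms that sum over modes do not see them. On these modes the stiffness operator acts, up to a scalar, as multiplication by a power of the sensor density.

### 1.1 Related literature

Low-rank posterior approximations were developed by Flath et al. (2011) and Spantini et al. (2015), and extended to Hilbert spaces by Carere and Lie (2026). Cui et al. (2016) combine them with a reduction of the state, and Yi and Qian (2026) use likelihood-informed Petrov–Galerkin projection for nonlinear dynamics. König and Lie (2026) bound posterior errors by the error in the root prior-preconditioned Hessian.

The closest work is that of Lie et al. (2026), whose error identity we specialise in Lemma 3.1. We know of no earlier result that identifies the asymptotic ratio of ROM error to OLR error. In approximation theory, comparisons of a given subspace with the Kolmogorov width have a long history; see Evans et al. (2009) and Floater et al. (2021).

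The angle between past and future is due to Helson and Szegő (1960). We borrow the device of computing modulo sequences that tend to zero in norm from the theory of finite sections (Böttcher and Silbermann, 1999). We also use the theorem of Coburn (1967) on isometries and a matrix form of the Kantorovich inequality (Marshall and Olkin, 1990).

### 1.2 Outline

Section 2 describes the inverse problem and the two approximations. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. All proofs of the results of Section 3 are in Appendix A.

### 1.3 Notation

We write $\|\cdot\|_p$ for the $p$-Schatten norm, and $\|\cdot\|$ for the operator norm ($p=\infty$) and for Hilbert space norms. Functions are identified with multiplication operators. Given complementary orthogonal projectors $P$ and $Q$, we put $Z_{11}=PZP$, $Z_{12}=PZQ$, $Z_{21}=QZP$ and $Z_{22}=QZQ$. Diagonal blocks are inverted on the ranges of $P$ and $Q$. The letter $c$ denotes positive constants that do not depend on $r$ or on the number of sensors, and $a\asymp b$ means $a\le cb$ and $b\le ca$.

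## 2 Setting

Let $\mathcal D\subset\mathbb R^k$ be a bounded connected Lipschitz domain. We infer a load $f\in\mathcal H=L^2(\mathcal D;\mathbb R^l)$ from data
$$y=Cu+\sigma\epsilon,\qquad Ku=f,$$
where $\epsilon$ is standard white noise and $\sigma>0$. Fix a continuous function $\rho:\overline{\mathcal D}\to(0,\infty)$, the *sensor density*, with minimum $\rho_-$ and maximum $\rho_+$. Fix also $\nu>k/2$, and put
$$s=\nu+2,\qquad w=\rho^{1/s},\qquad \kappa=\rho_+/\rho_-.$$

**Assumption 2.1.**

(i) $K$ is the self-adjoint operator of a symmetric form $a(u,v)=\int\langle D\nabla u,\nabla v\rangle+q\,u\cdot v$ with bounded measurable coefficients. The form is coercive on a closed space $\mathcal V$ with $H_0^1\subset\mathcal V\subset H^1$, and $\mathcal V$ is invariant under multiplication by scalar Lipschitz functions.

(ii) The eigenvalues $\zeta_j$ of $Ku=\zeta wu$ satisfy Weyl's law: $j^{-2/k}\zeta_j$ has a finite positive limit.

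(iii) The prior is $\mathcal N(0,K^{-\nu})$. We write $S=K^{-\nu/2}$.

Condition (ii) is classical for scalar operators and for elasticity; see Birman and Solomyak (1972). Powers of elliptic operators are standard prior covariances (Stuart, 2010). The restriction in (iii) is that the operator is $K$ itself.

**Assumption 2.2.** The observation operator has a *resolution* $h\in[0,1]$ in the following sense. If $h=0$, then $Cu=\rho^{1/2}u$. If $h>0$, then $C$ maps $\operatorname{dom}K^{\nu/2}$ linearly into some $\mathbb R^m$, and for $1\le\mu\le1/h$,
$$\big|\,\|Cu\|^2-\|\rho^{1/2}u\|^2\big|\le c_0h\mu\,\big(\|u\|^2+\mu^{-2\nu}\|K^{\nu/2}u\|^2\big).\tag{2.1}$$

**Remark 2.3 (Point sensors).** Suppose that $\nu$ is an integer and that $\|u\|_{H^j}\le c\|K^{j/2}u\|$ for $j\le\nu$. Partition $\mathcal D$ into cells $\mathcal D_i$ which, after scaling by $1/h$, are uniformly Lipschitz domains of diameter comparable to one. Choose $x_i\in\mathcal D_i$ and put $(Cu)_i=(\int_{\mathcal D_i}\rho)^{1/2}u(x_i)$. For cells of equal $\rho$-mass, this describes identical sensors with density proportional to $\rho$.

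Let $\bar u=u(x_i)$ on $\mathcal D_i$, so that $\|Cu\|=\|\rho^{1/2}\bar u\|$. The scaled Sobolev and Poincaré inequalities give
$$\|u-\bar u\|\le c\sum_{j=1}^\nu h^j\|K^{j/2}u\|\le ch\mu\big(\|u\|+\mu^{-\nu}\|K^{\nu/2}u\|\big).$$
Hence (2.1) holds, with $m\asymp h^{-k}$.

We consider sequences of observation operators and orders, with $K$, $\nu$, $\rho$ and $c_0$ fixed, and we suppress the index of the sequence. A sequence is *admissible* if $r\to\infty$ and $hr^{1/k}\to0$. It is *strongly admissible* if also $hr^{2/k}\to0$. For point sensors the conditions on $h$ read $r/m\to0$ and $r^2/m\to0$. For $h=0$ they are void.

### 2.1 Optimal low-rank approximation

Put $G=CK^{-1}$ and $A=GS$, so that $\sigma^{-1}A$ is the root prior-preconditioned Hessian. Let $\delta_1\ge\delta_2\ge\dots$ be the singular values of $A$. Collect the leading $r$ left singular vectors, singular values and right singular vectors in $\Omega_r$, $\Delta_r$ and $\Phi_r$. Ties may be broken arbitrarily. With $P=\Phi_r\Phi_r^*$ and $Q=I-P$,
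$$A^{\rm OLR}=AP,\qquad \|A-A^{\rm OLR}\|_p=t(p,r):=\|(\delta_i)_{i>r}\|_{\ell_p}.$$
No operator of rank $r$ has a smaller error.

For an approximation $A^\bullet$ of $A$, let $\mathcal K^\bullet(r)$ be the Kullback–Leibler divergence of the resulting posterior with respect to the exact posterior, averaged over the data of the exact model. The OLR posterior minimises this quantity among Gaussians with a rank-$r$ linear mean map and a rank-$r$ negative update of the prior covariance (Carere and Lie, 2026).

### 2.2 Reduced-order model

Suppose that $\delta_r>0$. The ROM of Scheffels et al. (2026) uses $V_r=S\Phi_r$ and $W_r^*=\Delta_r^{-1}\Omega_r^*G$, and sets
$$\widehat K=W_r^*KV_r,\qquad A^{\rm ROM}=CV_r\widehat K^{-1}W_r^*S.$$
We study the error ratio
$$e_p(r)=\frac{\|A-A^{\rm ROM}\|_p}{t(p,r)}\ge1,$$
which does not depend on $\sigma$.

## 3 Error analysis

Assumptions 2.1 and 2.2 are in force from now on. We first write the error identity of Lie et al. (2026, Theorem 3.3) in a form suited to our setting.

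**Lemma 3.1.** If $\delta_r>0$, then $\widehat K=\Phi_r^*K\Phi_r$ is positive definite, and
$$A^{\rm ROM}=A(P+X),\qquad A-A^{\rm ROM}=A(Q-X),\qquad X:=K_{21}K_{11}^{-1}.$$

In this notation, the upper bound of Lie et al. (2026) for the ROM error is $b(p,r)=t(p,r)+\|AX\|_p$. The next result describes $X$, by replacing the unbounded operator $K$ with the function $w$.

**Proposition 3.2.** Along every admissible sequence, $\delta_r>0$ eventually. With $X_w:=w_{21}w_{11}^{-1}$,
$$\|X-X_w\|\to0,\qquad r^{-1/p}\|X\|_p\to0\quad(1\le p<\infty).$$

The second limit leads to the first main result.

**Theorem 3.3 (Asymptotic optimality).** Along every admissible sequence:

(i) if $1\le p<\infty$ and $ps>k$, then $e_p(r)\to1$ and $b(p,r)/t(p,r)\to1$;

(ii) $\displaystyle\sup_{\sigma>0}\ \mathcal K^{\rm ROM}(r)/\mathcal K^{\rm OLR}(r)\to1$.

The condition $ps>k$ only ensures that $t(p,r)$ is finite. For the spectral norm, let $\Pi_r=w_{11}^{-1}Pw$ be the projector onto $\operatorname{ran}\Phi_r$ that is orthogonal in $L^2(w\,dx)$. Its norm is taken in the unweighted space $\mathcal H$.

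**Theorem 3.4 (Spectral norm).**

(i) Along every admissible sequence, $e_\infty(r)=\|\Pi_r\|+o(1)$, and
$$\limsup e_\infty(r)\le\tfrac12\big(\kappa^{1/(2s)}+\kappa^{-1/(2s)}\big).\tag{3.1}$$

(ii) Let $l=1$. Suppose that $D$, $q$ and $\rho$ are $C^\infty$ near some $x_0\in\mathcal D$ with $\nabla\rho(x_0)\ne0$. Then $\liminf e_\infty(r)>1$ along every strongly admissible sequence.

Thus, for a scalar problem with smooth coefficients and smooth density, $e_\infty(r)\to1$ along a strongly admissible sequence if and only if $\rho$ is constant.

We now determine the limit for a cantilever bar. Let $\mathcal D=(0,\ell)$ and $Ku=-(Du')'$, with $u(0)=u'(\ell)=0$. Define
$$\vartheta(x)=\omega\int_0^x\sqrt{w/D}\,dx',$$
where the constant $\omega>0$ is chosen so that $\vartheta(\ell)=\pi$. We regard $w$ as a function of $\vartheta$ and extend it to an even function on the circle $\mathbb T=\mathbb R/2\pi\mathbb Z$. The *Riesz projection* $P_+$ deletes the Fourier coefficients of negative index.

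**Theorem 3.5 (Exact limit for the bar).** Let $D$ and $\rho$ be positive and $C^\infty$ on $[0,\ell]$, with all derivatives of odd order vanishing at both ends. Along every strongly admissible sequence,
$$\lim e_\infty(r)=\|P_+\|_{L^2(\mathbb T,w\,d\vartheta)\to L^2(\mathbb T,w\,d\vartheta)}.\tag{3.2}$$
For given $\nu$ and $\kappa$, the supremum of this limit over all such bars equals the right-hand side of (3.1).

**Remark 3.6 (Past and future).** The norm in (3.2) equals $(1-\varrho^2)^{-1/2}$, where $\varrho$ is the maximal correlation between the past and the future of a stationary sequence with spectral density $w$ (Helson and Szegő, 1960). In the proof, the retained singular vectors play the role of the past and the discarded ones that of the future.

## 4 Examples

### 4.1 Cantilever bar

Let $\ell=\pi$ and $0\le\alpha<1$, and take $D=w=1+\alpha^2+2\alpha\cos x$. Then $\vartheta=x$ and $w=|1+\alpha z|^2$, where $z=e^{i\vartheta}$. The norm in (3.2) is the norm of $(1+\alpha z)P_+(1+\alpha z)^{-1}$ on $L^2(\mathbb T)$. This operator fixes $z^j$ for $j\ge0$, and maps $z^{-j}$ to the constant $(-\alpha)^j$ for $j\ge1$. Its squared norm is therefore $1+\sum_{j\ge1}\alpha^{2j}$, and
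$$\lim e_\infty(r)=\frac1{\sqrt{1-\alpha^2}}=\tfrac12\big(\kappa^{1/(4s)}+\kappa^{-1/(4s)}\big).$$
As $\alpha\to1$, the limiting loss in the spectral norm becomes arbitrarily large. Yet for each fixed $\alpha$ the ROM posterior is asymptotically optimal in the Kullback–Leibler sense.

### 4.2 Plate

Consider a homogeneous rectangular plate in plane stress, clamped along one edge, with an unknown body load. Korn's inequality gives the coercivity in Assumption 2.1. Take $\nu=2$ and observe the whole displacement field, with a precision $\rho$ that varies by a factor of $100$ across the plate. Theorem 3.3 applies, and (3.1) gives $\limsup e_\infty(r)<1.171$.

## 5 Conclusion

For the problems of Section 2, the likelihood-informed ROM is asymptotically as accurate as the optimal low-rank approximation in Schatten norms with $p<\infty$ and in the average Kullback–Leibler divergence. In the spectral norm it can lose a constant factor. We bounded this factor sharply in terms of the contrast of the sensor density, and computed it for smooth bars.

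The results give no convergence rates and do not treat $r$ comparable to $m$. They also do not cover the two numerical examples of Lie et al. (2026), whose prior covariances are not powers of the stiffness operator. We do not know whether $e_\infty(r)$ converges in general when $k\ge2$.

## Appendix A Proofs

Put $B=CS$, $H=A^*A$ and $\Delta=H^{1/2}$. The operator $B$ is bounded by Assumption 2.2, and $A=BK^{-1}$. We complexify $\mathcal H$ where convenient.

*Proof of Lemma 3.1.* The columns of $\Phi_r$ lie in $\operatorname{ran}A^*\subset\operatorname{dom}K$, and $W_r^*S=\Phi_r^*$. Since $S$ commutes with $K$, we get $\widehat K=\Phi_r^*K\Phi_r$. Hence $A^{\rm ROM}=BK_{11}^{-1}=AKK_{11}^{-1}=A(P+X)$. ∎

### A.1 Comparison of the Hessian with the stiffness operator

Fix an admissible sequence. We discard finitely many terms whenever needed. Put $H_0=K^{-s/2}\rho K^{-s/2}$, which is $H$ in the case $h=0$. Apply (2.1) to $u=K^{-s/2}\xi$, and use $\mu^{-2\nu}K^{-2}\le K^{-s}+\mu^{-2s}$. This gives
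$$\pm(H-H_0)\le2c_0h\mu\,(K^{-s}+\mu^{-2s}),\qquad \mu\ge1,\ h\mu\le1.\tag{A.1}$$
With $\eta=h\max(1,4c_0/\rho_-)$, define
$$\widetilde K=(K^{-s}+\eta^{2s})^{-1/s},\qquad L=(H+\rho_-\eta^{2s})^{-1/(2s)},\qquad L_0=H_0^{-1/(2s)}.$$
Taking $\mu=1/\eta$ in (A.1) yields
$$\tfrac12\rho_-\widetilde K^{-s}\le L^{-2s}\le2\rho_+\widetilde K^{-s},\tag{A.2}$$
and for $h=0$ this is immediate. Powers with exponent in $[0,1]$ preserve operator inequalities (Heinz, 1951). Therefore
$$T_\alpha:=\widetilde K^{\alpha/2}L^{-\alpha}\quad\text{and}\quad T_\alpha^{-1}=L^\alpha\widetilde K^{-\alpha/2}$$
are uniformly bounded for $0\le\alpha\le s$.

Let $\lambda_j=(\delta_j^2+\rho_-\eta^{2s})^{-1/(2s)}$ and $\lambda=\lambda_{r+1}$. By (A.2), the min–max principle and Weyl's law, $\lambda_j^{-2s}\asymp j^{-2s/k}+\eta^{2s}$. Consequently
$$\lambda\asymp r^{1/k},\quad \eta\lambda\to0,\quad \max_{j\le2r}|\delta_j\lambda_j^s-1|\to0,\quad \delta_{2r}\asymp\delta_{r+1}>0.\tag{A.3}$$
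Put $\mathsf L=L/\lambda$ and $\mathsf K=\widetilde K^{1/2}/\lambda$. The projector $P$ commutes with $\mathsf L$, and $\mathsf L\le1$ on $\operatorname{ran}P$ while $\mathsf L\ge1$ on $\operatorname{ran}Q$.

Let $\mathfrak A$ be the $C^*$-algebra of bounded sequences of operators on $\mathcal H$, modulo the sequences that tend to zero in norm. Its norm is $\limsup\|\cdot\|$. We write $\simeq$ for equality in $\mathfrak A$.

**Lemma A.1.** There is a $*$-homomorphism $\operatorname{Op}:C(\overline{\mathcal D}\times[0,\infty])\to\mathfrak A$, acting on functions of $(x,\tau)$, that sends each function of $x$ to multiplication by that function and has the following properties. Here $g\in C[0,\infty]$ is arbitrary.

(i) $g(\mathsf K)\simeq\operatorname{Op}(g(\tau))$ and $g(\mathsf L)\simeq\operatorname{Op}(g(w^{-1/2}\tau))$.

(ii) If $0<\alpha<s$ and $F\in\mathfrak I:=\operatorname{Op}(C_0(\overline{\mathcal D}\times(0,\infty)))$, then $T_\alpha F\simeq FT_\alpha\simeq w^{\alpha/2}F$.

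(iii) If $Z$ is one of $w_{21}$, $X_w$ and $X_w^*$, then $g(\mathsf L)Z\simeq Zg(\mathsf L)\simeq g(1)Z$.

(iv) For $0<\varepsilon<1$, $\lambda_{r+\lceil\varepsilon r\rceil}/\lambda\to(1+\varepsilon)^{1/k}$.

*Proof.* Let $\mathcal R=(I+K/\lambda^2)^{-1}$, and let $\varphi$ be real and Lipschitz. For $u=\mathcal R\xi$ and $v=\mathcal R\xi'$,
$$|\langle[\varphi,\mathcal R]\xi,\xi'\rangle|=\lambda^{-2}|a(\varphi u,v)-a(u,\varphi v)|\le c\lambda^{-2}\big(\|u\|\|v\|_{H^1}+\|u\|_{H^1}\|v\|\big).$$
The right-hand side is at most $c\lambda^{-1}\|\xi\|\|\xi'\|$. By the Stone–Weierstrass theorem, continuous functions of $x$ therefore commute in $\mathfrak A$ with all $g(K^{1/2}/\lambda)$. We define $\operatorname{Op}$ by $\operatorname{Op}(\varphi(x)g(\tau))=\varphi\,g(K^{1/2}/\lambda)$.

(i) The first formula follows from $\mathsf K^{-2s}=(K/\lambda^2)^{-s}+(\eta\lambda)^{2s}$. For the second, it suffices to treat the injective function $g_0(t)=(1+t^{-2s})^{-1}$. Put $J=(K/\lambda^2)^{-s/2}$ and $M=(I+J^2)^{-1/2}$. By (A.1) with $\mu=\lambda$,
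$$g_0(\mathsf L)=M\big(M^2+MJ\rho JM+\mathcal E\big)^{-1}M,\qquad\|\mathcal E\|\le ch\lambda.$$
Setting $\mathcal E=0$ gives $g_0(L_0/\lambda)$. Since $M^2+MJ\rho JM\ge\min(1,\rho_-)$,
$$\|g_0(\mathsf L)-g_0(L_0/\lambda)\|\le ch\lambda.\tag{A.4}$$
Both $M$ and $MJ$ are functions of $K^{1/2}/\lambda$ that are continuous on $[0,\infty]$. Hence $g_0(L_0/\lambda)\simeq\operatorname{Op}((1+\rho\tau^{-2s})^{-1})$, which proves (i).

(ii) Let $\chi\in C_c(0,\infty)$ and $\chi_1(t)=t^{-\alpha}\chi(t)$. Then $T_\alpha\chi(\mathsf L)=\mathsf K^\alpha\chi_1(\mathsf L)$. Replacing $\mathsf K^\alpha$ by $\min(\mathsf K,R)^\alpha$ changes this operator by at most
$$R^{\alpha-s}\|\mathsf K^s\chi_1(\mathsf L)\|=R^{\alpha-s}\|T_s\mathsf L^s\chi_1(\mathsf L)\|\le cR^{\alpha-s}.$$
For large $R$, the modified operator equals $w^{\alpha/2}\chi(\mathsf L)$ in $\mathfrak A$, by (i). Letting $R\to\infty$ gives $T_\alpha\chi(\mathsf L)\simeq w^{\alpha/2}\chi(\mathsf L)$.

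Likewise $\chi(\mathsf K)T_\alpha=\chi(\mathsf K)\mathsf K^\alpha\mathsf L^{-\alpha}$. Replacing $\mathsf L^{-\alpha}$ by $\min(\mathsf L^{-1},R)^\alpha$ changes this by at most $R^{\alpha-s}\|\chi(\mathsf K)\mathsf K^{\alpha-s}T_s\|$. Hence $\chi(\mathsf K)T_\alpha\simeq w^{\alpha/2}\chi(\mathsf K)$.

If $F$ has a compactly supported symbol, then $F\simeq\chi(\mathsf L)F\simeq F\chi(\mathsf K)$ for a suitable $\chi$. Such $F$ are dense in $\mathfrak I$.

(iii) In $\mathfrak A$, $g(\mathsf L)$ commutes with $P$ and $w$, and hence with $Z$. Write $g-g(1)=g_-+g_+$, with $g_-$ and $g_+$ continuous and supported in $[0,1]$ and $[1,\infty]$ respectively. Then $g_-(\mathsf L)Q=0=g_+(\mathsf L)P$. As $Z$ is an off-diagonal block, both $g_\pm(\mathsf L)$ annihilate it.

(iv) The operator $L_1=(K^{-1/2}wK^{-1/2})^{-1/2}$ has eigenvalues $\zeta_j^{1/2}$. The computation in (i), with $(s,\rho)$ replaced by $(1,w)$, gives $g_0(L_1/\lambda)\simeq g_0(\mathsf L)$. By the min–max principle,
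$$\sup_j|g_0(\zeta_j^{1/2}/\lambda)-g_0(\lambda_j/\lambda)|\to0.$$
Take $j=r+1$ and $j=r+\lceil\varepsilon r\rceil$, and apply Weyl's law. ∎

### A.2 Proof of Proposition 3.2

We first treat $\widetilde X=\widetilde K_{21}\widetilde K_{11}^{-1}$. Put
$$T=T_2=\widetilde KL^{-2},\qquad Y=T_1^*T_1=L^{-1}\widetilde KL^{-1},\qquad F=\min(\mathsf L,\mathsf L^{-1})\in\mathfrak I.$$
The operators $Y$ and $Y^{-1}$ are uniformly bounded. We have $P+\widetilde X=TLY_{11}^{-1}L^{-1}P$ and $L^{-1}P=PYL^{-1}T^{-1}$. Since $F=\mathsf L$ on $\operatorname{ran}P$ and $F=\mathsf L^{-1}$ on $\operatorname{ran}Q$, it follows that
$$P+\widetilde X=T\big(P+FY_{11}^{-1}Y_{12}F\big)T^{-1}.\tag{A.5}$$

By Lemma A.1(ii), $T$ and $Y$ act on $\mathfrak I$ from either side as multiplication by $w$, and $T^{-1}$ acts as multiplication by $w^{-1}$. Hence $Y_{12}F\simeq w_{12}F$ and $FY_{11}^{-1}\simeq w_{11}^{-1}F$. With Lemma A.1(iii), this gives
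$$FY_{11}^{-1}Y_{12}F\simeq FX_w^*F\simeq X_w^*.$$

Next, $L^\nu TL^{-\nu}=T_\nu^{-1}T_s$ is uniformly bounded, and
$$T_{21}=F^\nu Q\,T_\nu^{-1}T_s\,PF^\nu.$$
So $T_{21}$ can be approximated arbitrarily well in $\mathfrak A$ by $T_{21}\chi(\mathsf L)$, with $\chi\in C_c(0,\infty)$ and $\chi(1)=1$. By Lemma A.1(ii) and (iii), $T_{21}\chi(\mathsf L)\simeq w_{21}$. Thus $T_{21}\simeq w_{21}\simeq w_{21}F$.

Multiply (A.5) by $Q$ on the left and by $P$ on the right. The factors $F$ allow us to replace $T^{\pm1}$ by $w^{\pm1}$. Since $P+X_w^*=w_{11}^{-1}Pw$,
$$\widetilde X\simeq Qw(P+X_w^*)w^{-1}P=X_w.$$

If $h=0$, then $X=\widetilde X$. If $h>0$, write $K-\widetilde K=\psi(K)K$, where $0\le\psi(\zeta)\le\min(1,\eta^{2s}\zeta^s)$. By (2.1) with $\mu=1/\eta$, $B^*B\le c(K^{-\nu}+\eta^{2\nu})$. Hence $\|\psi(K)B^*\|\le c\eta^\nu$. Using $KH=B^*A$ and (A.3),
$$\|(K-\widetilde K)L^{-2}P\|=\|\psi(K)B^*AH^{-1}L^{-2}P\|\le c\eta^\nu\max_{j\le r}\delta_j^{-1}\lambda_j^{-2}\le c(\eta\lambda)^\nu\to0.$$
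Thus $T':=KL^{-2}P\simeq TP$. Now $X=T'_{21}(T'_{11})^{-1}$ and $\widetilde X=T_{21}T_{11}^{-1}$, and $T_{11}^{-1}=T^{-1}(P+\widetilde X)$ is uniformly bounded. Therefore $X\simeq\widetilde X\simeq X_w$. In particular, $\|X\|\le c$.

Finally, let $Q'$ project onto the $\lceil\varepsilon r\rceil$ right singular vectors that follow the $r$-th. By Lemma A.1(iv), $Q-Q'=(Q-Q')g(\mathsf L)$ eventually, for a fixed $g$ with $g(1)=0$. So $\|(Q-Q')X\|\to0$ by Lemma A.1(iii). As $X$ has rank at most $r$,
$$\|X\|_p\le c\lceil\varepsilon r\rceil^{1/p}+o(r^{1/p}).$$
Since $\varepsilon$ is arbitrary, the proof is complete. ∎

### A.3 Proofs of Theorems 3.3 and 3.4(i)

*Proof of Theorem 3.3.* By (A.3), $t(p,r)\ge r^{1/p}\delta_{2r}\ge cr^{1/p}\delta_{r+1}$. Proposition 3.2 therefore gives
$$\delta_{r+1}\|X\|_p=o(t(p,r)).\tag{A.6}$$
Since $t(p,r)\le\|A-A^{\rm ROM}\|_p\le b(p,r)\le t(p,r)+\delta_{r+1}\|X\|_p$, part (i) follows.

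For (ii), replace $A$ by $A/\sigma$. This changes neither $X$ nor the ratio $\delta_{r+1}/t(2,r)$. We use the whitened unknown $S^{-1}f$. Write $A=\Omega\Delta$ in polar form, and put $z_1=P\Omega^*y$, $z_2=Q\Omega^*y$, $\Sigma=(I+\Delta^2)^{-1}P$ and $\delta=\delta_{r+1}$. The variables $z_1$ and $z_2$ are independent. The first has covariance $\Sigma^{-1}$, and the second has covariance at most $(1+\delta^2)Q$.

The Hessian of the ROM is $\Delta^2P+X^*\Delta^2X$. Hence the exact, OLR and ROM posteriors are all product measures over $\operatorname{ran}P\oplus\operatorname{ran}Q$. On $\operatorname{ran}Q$ both approximations equal the prior, and on $\operatorname{ran}P$ the OLR posterior is exact. The formula for the divergence between Gaussians gives
$$2\mathcal K^{\rm OLR}=\sum_{i>r}\big(2\delta_i^2-\log(1+\delta_i^2)\big)\ge t(2,r)^2.$$

On $\operatorname{ran}P$, the exact posterior is $\mathcal N(\Sigma\Delta z_1,\Sigma)$. Put $N=\Delta X\Sigma^{1/2}$. The ROM posterior has covariance $\widehat\Sigma=\Sigma^{1/2}(I+N^*N)^{-1}\Sigma^{1/2}$ and mean $\widehat\Sigma(\Delta z_1+X^*\Delta z_2)$. If $x_i$ are the eigenvalues of $N^*N$, then
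$$2(\mathcal K^{\rm ROM}-\mathcal K^{\rm OLR})=\sum_i\Big(\log(1+x_i)-\frac{x_i}{1+x_i}\Big)+\mathbb E\big\|(I+N^*N)^{-1}(N^*z_2-N^*N\Delta\Sigma^{1/2}z_1)\big\|^2.$$
The right-hand side is at most
$$\|N\|^2\|N\|_2^2+(1+\delta^2)\|N\|_2^2+\|N\|^2\|N\Delta\|_2^2.$$
Now $\|N\|_p\le\delta(1+\delta^2)^{-1/2}\|X\|_p$ and $\|N\Delta\|_2\le\delta\|X\|_2$. Therefore, for every $\sigma$,
$$1\le\frac{\mathcal K^{\rm ROM}}{\mathcal K^{\rm OLR}}\le1+(1+2\|X\|^2)\frac{\delta_{r+1}^2\|X\|_2^2}{t(2,r)^2}.$$
The last term tends to zero by (A.6). ∎

*Proof of Theorem 3.4(i).* By (A.3), $\Delta Q/\delta_{r+1}\simeq F^sQ$. Proposition 3.2 and Lemma A.1(iii) then give
$$\Delta(Q-X)/\delta_{r+1}\simeq F^sQ-X_w=:Z.$$
We have $ZZ^*=F^{2s}Q+E$ with $E=X_wX_w^*$. Moreover $\|F^{2s}Q\|=1$ and $ZZ^*E\simeq E+E^2$. It follows that $\|Z\|^2=1+\|E\|$ in $\mathfrak A$.

On the other hand, $\Pi_r=P+X_w^*$, so that $\|\Pi_r\|^2=1+\|X_w\|^2$. Thus $\limsup e_\infty(r)=\limsup\|\Pi_r\|$. This holds along every subsequence, so $e_\infty(r)-\|\Pi_r\|\to0$.

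Let $w_\pm=\rho_\pm^{1/s}$. Since $w^2\le(w_++w_-)w-w_+w_-$,
$$\Pi_r\Pi_r^*=w_{11}^{-1}(w^2)_{11}w_{11}^{-1}\le(w_++w_-)w_{11}^{-1}-w_+w_-w_{11}^{-2}\le\frac{(w_++w_-)^2}{4w_+w_-}.\tag{A.7}$$
This proves (3.1). ∎

### A.4 Proof of Theorem 3.4(ii)

We use the following estimate of Davis and Kahan (1970). If $Z_1\le t$ and $Z_2\ge t+\varepsilon$ are self-adjoint, then every bounded $Z$ satisfies
$$\|Z\|\le\varepsilon^{-1}\|Z_1Z-ZZ_2\|.\tag{A.8}$$
For a strongly admissible sequence, the bound in (A.4) is $o(1/\lambda)$. Also $g_0'(1)>0$. Applying (A.8) to the product of spectral projectors gives, for each fixed $\varepsilon>0$,
$$P\,\mathbf 1_{\{L_0\ge\lambda+\varepsilon\}}\simeq0,\qquad Q\,\mathbf 1_{\{L_0\le\lambda-\varepsilon\}}\simeq0.\tag{A.9}$$

We will show that multiplication by $e^{iNw}$ moves wave packets across this threshold. By the method of characteristics, there is a smooth real $\Theta$ on a ball $\mathcal B$ around $x_0$ such that $\langle D\nabla\Theta,\nabla\Theta\rangle=w$ and $\nabla\Theta(x_0)$ is a positive multiple of $\nabla w(x_0)$. Put $\mathbf v=D\nabla\Theta/w$ and $\gamma=(\mathbf v\cdot\nabla w)(x_0)>0$. Shrink $\mathcal B$ so that $|\mathbf v\cdot\nabla w-\gamma|\le\gamma/10$ on $\mathcal B$.

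Below, $\beta$ denotes smooth functions that do not depend on the amplitude $b\in C_c^\infty(\mathcal B)$. We claim that, in $L^2$,
$$\lambda^{2s}H_0(be^{i\lambda\Theta})=\big(b+2is\lambda^{-1}(\mathbf v\cdot\nabla b+\beta b)\big)e^{i\lambda\Theta}+O(\lambda^{-2}).\tag{A.10}$$

Direct differentiation gives
$$\lambda^{-2}K(be^{i\lambda\Theta})=\big(wb-2i\lambda^{-1}w(\mathbf v\cdot\nabla b+\beta b)+\lambda^{-2}Kb\big)e^{i\lambda\Theta}.$$
For $t\ge0$, put $b_{-1}=0$, $b_0=b/(w+t)$ and
$$b_j=\frac{2iw(\mathbf v\cdot\nabla+\beta)b_{j-1}-Kb_{j-2}}{w+t}.$$
Each $b_j$ is supported in $\operatorname{supp}b$ and is $O((1+t)^{-1})$ together with its derivatives. The function $e^{i\lambda\Theta}\sum_{j<n}\lambda^{-j}b_j$ solves $(K/\lambda^2+t)u=be^{i\lambda\Theta}$ up to a residual $O(\lambda^{-n}(1+t)^{-1})$. Moreover, $\|(K/\lambda^2+t)^{-1}\|\le c\lambda^2$. Insert this into
$$(K/\lambda^2)^{-\alpha}=\frac{\sin\pi\alpha}{\pi}\int_0^\infty t^{-\alpha}(K/\lambda^2+t)^{-1}\,dt,\qquad0<\alpha<1.$$
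We obtain an expansion of $(K/\lambda^2)^{-\alpha}(be^{i\lambda\Theta})$ to every order in $\lambda^{-1}$, with amplitudes in $C_c^\infty(\mathcal B)$. Its first two terms are
$$w^{-\alpha}\big(b+2i\alpha\lambda^{-1}(\mathbf v\cdot\nabla b+\beta b)\big)e^{i\lambda\Theta}.$$
The operator $\lambda^{2s}H_0$ is a finite product of such powers, with exponents $\alpha$ adding up to $s$, and of multiplication by $w^s$. Each factor has norm bounded by a power of $\lambda$, so the expansions can be composed. This proves (A.10).

Fix $b$ with $\|b\|=1$, and put
$$\psi_N=be^{iNw}e^{i\lambda\Theta},\qquad\Lambda=\frac{\lambda}{2s}(I-\lambda^{2s}H_0).$$
By (A.10), for a sufficiently large fixed $N\ge5/\gamma$,
$$\limsup\|(\Lambda\mp\gamma N)\psi_{\pm N}\|\le\gamma N/10+\|\mathbf v\cdot\nabla b+\beta b\|\le\gamma N/5.$$
The operator $\Lambda$ is an increasing function of $L_0$. It is at most $1$ where $L_0\le\lambda+1$, and at least $-1-o(1)$ where $L_0\ge\lambda-1$. Together with (A.9), this yields
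$$\limsup\|P\psi_N\|\le\tfrac14,\qquad\limsup\|Q\psi_{-N}\|\le\tfrac14.\tag{A.11}$$

Suppose that $e_\infty(r)\to1$ along a subsequence. By part (i), $X_w\simeq0$ along it, and hence $w_{21}\simeq0$. Then $P$ commutes in $\mathfrak A$ with $w$, and so with $e^{2iNw}$. As $\psi_N=e^{2iNw}\psi_{-N}$, we get $\|P\psi_N\|-\|P\psi_{-N}\|\to0$. This contradicts (A.11). ∎

### A.5 Proof of Theorem 3.5

*Step 1: an approximate shift.* Extend $D$ and $\rho$ by even reflection to smooth functions on $\mathbb R/4\ell\mathbb Z$. Identify $\mathcal H$ with the functions that are odd about $0$ and even about $\ell$. The defining integral extends $\vartheta$, with $\vartheta(-x)=-\vartheta(x)$ and $\vartheta(2\ell-x)=2\pi-\vartheta(x)$.

Add the projector onto constants to the periodic extension of $K$. This makes it invertible and does not change it on $\mathcal H$. Real powers of a positive definite elliptic classical pseudodifferential operator of positive order are again classical, with the corresponding power of the principal symbol (Seeley, 1967). Hence $L_0$ is the restriction to $\mathcal H$ of a first-order operator with principal symbol $\sqrt{D/w}\,|\xi|=\omega|\xi|/\vartheta'(x)$.

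Let $E_\pm$ project onto the positive and negative frequencies, and put $U=e^{i\vartheta}E_++e^{-i\vartheta}E_-$. This operator commutes with both reflections, so it acts on $\mathcal H$. Its principal symbol is $e^{i\vartheta\operatorname{sgn}\xi}$. By the symbol calculus, the operators
$$U^*U-I,\quad UU^*-I,\quad[L_0,U]-\omega U,\quad\tfrac12(U^j+U^{*j})-\cos(j\vartheta)\ \ (j\ge1)\tag{A.12}$$
are compact.

*Step 2: a non-unitary isometry.* Put $P'=\mathbf 1_{\{L_0\le\lambda+\omega/3\}}$ and $Q'=\mathbf 1_{\{L_0\ge\lambda-\omega/3\}}$. By (A.9), $P\simeq PP'$ and $Q\simeq Q'Q$. Since $Q'\to0$ strongly, the product of $Q'$ or $Q$ with a fixed compact operator vanishes in $\mathfrak A$.

The operator $Z=P'UQ'$ satisfies
$$(L_0-\omega)Z-ZL_0=P'([L_0,U]-\omega U)Q'.$$
So $Z\simeq0$ by (A.8) with $\varepsilon=\omega/3$, and therefore $PUQ\simeq0$. It follows that $\mathsf U=QUQ$ is an isometry in the algebra $Q\mathfrak AQ$, that $QU^jQ\simeq\mathsf U^j$, and that
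$$\mathsf U\mathsf U^*\simeq Q-U_{21}U_{21}^*.$$

Let $\lambda'$ be the largest eigenvalue of $L_0$ not exceeding $\lambda-\omega/3$, with unit eigenvector $\phi$. Then $\phi\to0$ weakly. By (A.12), for $j=1,2$,
$$\|U^j\phi\|\to1,\qquad\|(L_0-\lambda'-j\omega)U^j\phi\|\to0.$$
The case $j=1$ and the maximality of $\lambda'$ give $\lambda'+\omega\ge\lambda-\omega/3-o(1)$. The case $j=2$ then gives $\|PU^2\phi\|\to0$, while $\|Q\phi\|\to0$ by (A.9). So $U^2$ does not commute with $Q$ in $\mathfrak A$. Hence $U_{21}\not\simeq0$, and $\mathsf U$ is not unitary.

*Step 3: the limit.* Let $\mathcal T(g)$ denote the Toeplitz operator with symbol $g$ on the Hardy space $H^2=\operatorname{ran}P_+$. By Coburn (1967), the $C^*$-algebra generated by a non-unitary isometry is isometrically isomorphic to the one generated by $\mathcal T(e^{i\vartheta})$, with the generators corresponding. By (A.12) and uniform approximation by cosine polynomials, $g_{22}$ corresponds to $\mathcal T(g)$ for every even continuous $g$.

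Put $v=1/w$. The operators $Q-X_w$ and $v_{22}^{-1}Qv$ coincide, because both project onto $\operatorname{ran}Q$ along $w\operatorname{ran}P$. Thus
$$\|\Pi_r\|^2=1+\|X_w\|^2=\|v_{22}^{-1}(v^2)_{22}v_{22}^{-1}\|.$$
The preceding steps apply to every subsequence. By Theorem 3.4(i), we conclude that
$$\lim e_\infty(r)^2=\|\mathcal T(v)^{-1}\mathcal T(v^2)\mathcal T(v)^{-1}\|=\|\mathcal T(v)^{-1}P_+v\|^2.\tag{A.13}$$

Write $v=|O|^2$, where $O$ and $O^{-1}$ are bounded and analytic in the unit disc. Both $\mathcal T(v)^{-1}P_+v$ and $O^{-1}P_+O$ project onto $H^2$ along $w(H^2)^\perp$, so they are equal. Multiplication by $O$ is an isometry from $L^2(\mathbb T)$ onto $L^2(\mathbb T,w\,d\vartheta)$. This proves (3.2).

*Step 4: sharpness.* Let $w$ be an even step function that takes exactly the two values $w_\pm$, each on a set of positive measure, and let $v_\pm=1/w_\mp$. Then $v^2=(v_++v_-)v-v_+v_-$. By the Hartman–Wintner theorem, a Toeplitz operator with a real symbol has as its spectrum the convex hull of the essential range; see Böttcher and Silbermann (1999). Hence $\mathcal T(v)$ has spectrum $[v_-,v_+]$. The computation in (A.7) now holds with equality of norms, so the right-hand side of (A.13) equals $(w_++w_-)^2/(4w_+w_-)$.

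Approximate this step function almost everywhere by smooth even weights with the same minimum and maximum. Each of them comes from a bar, namely the one with $\ell=\pi$, $D=w$ and $\rho=w^s$. By dominated convergence, the norm in (3.2) is lower semicontinuous under this approximation. Together with (3.1), this proves the last assertion. ∎
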